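\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{A classification of first-order Gaussian Markov random fields on compact metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Gaussian Markov random fields of order 1 on an arbitrary compact connected metric space. A field with a continuous and strictly positive definite covariance function is Markov of order 1 if, and only if, it is a positive function times the massive free field of a symmetric diffusion. Its finite-dimensional distributions are then totally positive, and conditional independence coincides with topological separation. We use this to show that real trees and cycles are the only compact geodesic spaces on which such a field can be isotropic. The same holds for metric graphs with the resistance metric, which settles a conjecture of Bolin, Simas and Wallin. We also show that the existence of these fields is governed by covering numbers, with critical exponent two.
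\end{abstract}

\section{Introduction}

Markov properties make Gaussian random fields usable for large spatial data sets, because they lead to sparse precision matrices \cite{LRL,RH}. In the simplest such property, the values of the field on the boundary of an open set screen the inside from the outside, with no need for derivatives or other infinitesimal information. This notion goes back to L\'evy and is called the sharp Markov property \cite{CW}, or the Markov property of order 1 \cite{BSWmarkov}. It is particularly useful for road and river networks, which are modeled as metric graphs. There, the basic Gaussian Markov random field (GMRF) of order 1 is the Whittle--Mat\'ern field with exponent $\alpha=1$ \cite{BSWwm}.

Bolin, Simas and Wallin \cite{BSWlink} found that this property has strong consequences on a compact metric graph. Evaluated at the vertices, a GMRF of order 1 is multivariate totally positive of order two (MTP$_2$), and it is therefore a faithful graphical model. They deduced that the field can be isotropic in the geodesic metric only if the graph is a tree or a cycle. For the resistance metric of \cite{AMR} they needed an additional homogeneity condition, and they conjectured that isotropic GMRFs of order 1 do not exist when that condition fails.

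One may ask why an assumption about conditional independence should determine the signs of partial correlations, and whether this has anything to do with graphs. The proof in \cite{BSWlink} works on one edge at a time and uses that finitely many points disconnect the space. It does not apply to a space such as the Sierpi\'nski carpet. On general spaces, Dynkin \cite{Dynkin} and R\"ockner \cite{Rockner} showed that the Gaussian field of a Dirichlet form is Markov exactly when the form is local; see also \cite{Ooi}. These results start from a Dirichlet form, so the sign structure is part of the hypothesis. Covariances which are rescaled Green functions have also been characterized through infinite divisibility of the squared field \cite{Bapat,EK}.

Our main result, Theorem~\ref{thm:main}, is that the Markov property of order 1 produces the Dirichlet form by itself. On any compact connected metric space, every GMRF of order 1 with a continuous and strictly positive definite covariance function has the law of the solution to
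\begin{equation}\label{eq:spde}
(1-L)^{1/2}(u/h)=\mathcal{W},
\end{equation}
where $h$ is a positive function, $L$ generates a symmetric diffusion and $\mathcal{W}$ is white noise. No symmetry or smoothness is assumed. Equivalently, the GMRFs of order 1 are exactly the GMRFs that are MTP$_2$. It follows that two values of the field are independent given its values on a closed set if, and only if, that set separates the two locations.

We give two applications. The first concerns which spaces carry such a field. Let $N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover the space. It is necessary that $\varepsilon\sqrt{N(\varepsilon)}\to0$ for some geodesic metric inducing the topology, and it is sufficient that $\int_0^1\sqrt{N(\varepsilon)}\,d\varepsilon<\infty$ for some such metric (Theorem~\ref{thm:exist}). The second concerns isotropy. Among all compact geodesic spaces, including fractals, only real trees and cycles carry an isotropic GMRF of order 1 (Theorem~\ref{thm:geo}). We obtain the same classification for the resistance metric on every compact metric graph (Theorem~\ref{thm:res}), which proves the conjecture in \cite{BSWlink}.

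Section~\ref{sec:prelim} collects definitions and known facts. The main theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, where we also develop the potential theory needed later. Section~\ref{sec:cons} treats existence and isotropy, and Section~\ref{sec:disc} discusses what remains open.

\section{GMRFs and Dirichlet forms on metric spaces}\label{sec:prelim}

Throughout, $X$ is a compact connected metric space with more than one point. By a Gaussian random field (GRF) we always mean a centered Gaussian field $u$ on $X$ whose covariance function $r$ is \emph{continuous and strictly positive definite}. These are the assumptions on $r$ made in \cite{BSWlink}.

\subsection{Cameron--Martin spaces and graphical models}

Write $r_x=r(\cdot,x)$. The Cameron--Martin space $\cH\subset C(X)$ of $u$ is the Hilbert space with reproducing kernel $r$, so that $\ip{f}{r_x}=f(x)$. The map $u(x)\mapsto r_x$ identifies the Gaussian space of $u$ with $\cH$. For $S\subset X$, let $\cH(S)$ be the closed span of $\{r_x:x\in S\}$. For open $U$, let
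\[
\cH_0(U)=\cH(X\setminus U)^\perp=\{f\in\cH: f=0\text{ outside }U\}.
\]
For a finite set $\cP\subset X$, let $Q_\cP$ be the precision matrix of $u(\cP)=\{u(x):x\in\cP\}$. The distribution of $u(\cP)$ is MTP$_2$ if the off-diagonal entries of $Q_\cP$ are nonpositive \cite{KR}. We call $u$ MTP$_2$ if this holds for every $\cP$. Two standard facts will be used repeatedly.

\begin{enumerate}
\item[(H1)] For $a\in\mathbb{R}^\cP$, we have $a^\top Q_\cP a=\min\{\|f\|^2:f\in\cH,\ f|_\cP=a\}$. A function $f$ belongs to $\cH$ exactly when $\sup_\cP (f|_\cP)^\top Q_\cP (f|_\cP)$ is finite, and the supremum is then $\|f\|^2$.
\item[(H2)] Since $|f(x)-f(y)|\le\|f\|\|r_x-r_y\|$, bounded subsets of $\cH$ are equicontinuous. If a bounded sequence in $\cH$ converges pointwise on a set $K$, then by weak compactness its limit agrees on $K$ with an element of $\cH$ obeying the same norm bound. If $K=X$, the sequence converges weakly.
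\end{enumerate}

\subsection{Markov properties}

Let $\cF(S)$ be the completed $\sigma$-algebra generated by $\{u(x):x\in S\}$. With $S_\varepsilon$ the $\varepsilon$-neighborhood of $S$, put $\cF_+(S)=\bigcap_\varepsilon\cF(S_\varepsilon)$ and $\cH_+(S)=\bigcap_\varepsilon\cH(S_\varepsilon)$. A $\sigma$-algebra splits two others if they are conditionally independent given it. We use the definitions of \cite{BSWlink}, with $X$ in place of a metric graph.

\begin{definition}
A GRF is a GMRF if $\cF_+(\partial O)$ splits $\cF_+(\overline O)$ and $\cF_+(X\setminus O)$ for every open set $O\subset X$. It is a GMRF of order 1 if $\cF(\partial O)$ splits them for every open set $O$.
\end{definition}

The Gaussian variables corresponding to $\cH_+(S)$ generate $\cF_+(S)$ \cite[Lemma~3.3]{Mandrekar}. For Gaussian spaces, conditional independence is conditional orthogonality. Hence $u$ is Markov of order 1 if, and only if,
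\begin{equation}\label{eq:orth}
\cH_+(\overline O)\ominus\cH(\partial O)\ \perp\ \cH_+(X\setminus O)\ominus\cH(\partial O)\qquad\text{for all open }O.
\end{equation}
It is a GMRF if, and only if, the weaker condition with $\cH_+(\partial O)$ in place of $\cH(\partial O)$ holds.

\subsection{Dirichlet forms}

Let $m$ be a finite Borel measure on $X$ with full support. We only need forms whose domain $\cD$ is a uniformly dense subspace of $C(X)$ containing the constants. A nonnegative symmetric bilinear form $\cE$ on such a domain is a (regular) Dirichlet form on $L_2(m)$ if $\cD$ is complete for the norm
\[
\|f\|_\cD^2=\cE(f,f)+\int f^2\,dm,
\]
and if the map $f\mapsto f^+\wedge1$ preserves $\cD$ and does not increase $\cE(f,f)$. The form is local if $\cE(f,g)=0$ whenever $f$ and $g$ have disjoint supports. It is strongly local if $\cE(f,g)=0$ whenever $f$ is constant near $\supp g$, and its generator $L$ is then that of a conservative symmetric diffusion. We use the following facts.

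\begin{enumerate}
\item[(D1)] The space $\cD$ is an algebra, it is stable under composition with Lipschitz functions, and $\cE(|f|,|f|)\le\cE(f,f)$ \cite[Section~1.4]{FOT}.
\item[(D2)] A local Dirichlet form equals $\cE^c(f,g)+\int fg\,dk$, where $k$ is a finite measure and $\cE^c$ is a nonnegative strongly local form with the contraction property above. This is the Beurling--Deny formula \cite[Theorem~3.2.1]{FOT}.
\item[(D3)] If $\cE$ is strongly local, each $f\in\cD$ has an energy measure $\mu_f$ of total mass $\cE(f,f)$. For each Borel set $A$, the map $f\mapsto\mu_f(A)^{1/2}$ is a seminorm \cite[Section~3.2]{FOT}. Moreover, $\mu_f(\{f=0\})=0$ \cite[Theorem~4.3.8]{CF}. Consequently, $\mu_f$ and $\mu_g$ coincide on $\{f=g\}$.
\end{enumerate}

\section{The link with diffusions and graphical models}\label{sec:main}

The following is our main theorem.

\begin{theorem}\label{thm:main}
For a GRF $u$ on $X$, the following statements are equivalent.
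\begin{enumerate}[(i)]
\item $u$ is a GMRF of order 1.
\item For every $f\in\cH$, we have $|f|\in\cH$ and $\|\,|f|\,\|=\|f\|$.
\item $u$ is a GMRF and is MTP$_2$.
\item There are a continuous function $h>0$, a finite measure $m$ with full support, and a strongly local Dirichlet form $(\cE,\cD)$ on $L_2(m)$, with $\cD\subset C(X)$, such that $u/h$ has Cameron--Martin space $(\cD,\|\cdot\|_\cD)$.
\end{enumerate}
\end{theorem}

Statement (iv) says that $u/h$ has covariance operator $(1-L)^{-1}$ on $L_2(m)$, which is the meaning of \eqref{eq:spde}. Thus, up to rescaling, every GMRF of order 1 is a Whittle--Mat\'ern field with $\alpha=1$ for a suitable Laplacian. The implication from (iv) to (i) is essentially the theorem of Dynkin and R\"ockner, and the new assertion is its converse. Statement (iii) shows that a GMRF which is not of order 1 is never MTP$_2$.

For a closed set $S$, let $r^S$ be the conditional covariance function of $u$ given $\cF(S)$. It is the reproducing kernel of $\cH_0(X\setminus S)$.

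\begin{corollary}\label{cor:faith}
Let $u$ be a GMRF of order 1, let $S\subset X$ be closed, and let $x,y\notin S$. Then $r^S(x,y)>0$ if $x$ and $y$ lie in the same connected component of $X\setminus S$, and $r^S(x,y)=0$ otherwise. In particular, $r>0$.
\end{corollary}

\begin{remark}
For any finite set $\cP$ and distinct $x,y\in\cP$, the corollary gives $(Q_\cP)_{xy}<0$ if $x$ and $y$ lie in the same component of $X\setminus(\cP\setminus\{x,y\})$, and $(Q_\cP)_{xy}=0$ otherwise. All conditional independence relations of $u(\cP)$ are therefore determined by the topology of $X$. This contains the main theorem of \cite{BSWlink} and its corollary on faithfulness.
\end{remark}

\section{The proof of Theorem~\ref{thm:main} and additional results}\label{sec:proof}

The idea is to apply the Markov property to the open sets $\{f>0\}$ with $f\in\cH$. This leads to the following condition, which combines the first Beurling--Deny criterion with the locality that appears in \cite{Kunsch}.

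\begin{enumerate}
\item[(L)] For every $f\in\cH$, we have $|f|\in\cH$ and $\|\,|f|\,\|\le\|f\|$. Elements of $\cH$ with disjoint supports are orthogonal.
\end{enumerate}

\begin{lemma}\label{lem:lattice}
Assume (L).
\begin{enumerate}[(a)]
\item $\cH$ is stable under maxima and minima and is uniformly dense in $C(X)$. If $K$ is a compact subset of an open set $U$, there is a nonnegative $\chi\in\cH_0(U)$ with $\chi\ge1$ on $K$.
\item If $f,g\in\cH$ and $fg=0$, then $\ip fg=0$.
\item If $O$ is open and $f\in\cH$ vanishes on $\partial O$, then $f1_O\in\cH$.
\item $\cH_+(S)=\cH(S)$ for every closed set $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (L), $\cH$ is a vector lattice and $\|f^+\|\le\|f\|$. By strict positive definiteness, its elements take arbitrary values at any two points. The lattice version of the Stone--Weierstrass theorem shows that $\cH$ is dense. We can thus choose $g\in\cH$ with $g\ge1$ on $K$ and $g\le0$ outside $U$, and take $\chi=g^+$. This proves (a).

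For the remaining parts it suffices to consider nonnegative functions. Fix $h_0\in\cH$ with $h_0\ge1$, and for $f\ge0$ put $f_\varepsilon=(f-\varepsilon h_0)^+$. The support of $f_\varepsilon$ is a compact subset of $\{f>0\}$, and $f_\varepsilon\to f$ weakly as $\varepsilon\to0$ by (H2).

If $fg=0$, then $f_\varepsilon$ and $g$ have disjoint supports, which gives (b). If $f$ vanishes on $S$, then $f_\varepsilon$ vanishes near $S$ and is orthogonal to $\cH_+(S)$. Hence $\cH(S)^\perp\subset\cH_+(S)^\perp$, which gives (d). In (c), the set $K=O\cap\supp f_\varepsilon$ is compact. With $\chi$ as in (a) for $K\subset O$, we have
\[
f_\varepsilon1_O=f_\varepsilon\wedge\big((\max f)\chi\big)\in\cH .
\]
By (b), its norm is at most $\|f_\varepsilon\|$. Letting $\varepsilon\to0$ and using (H2) gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First note that (ii) is equivalent to (L). If (ii) holds and $f,g\ge0$ satisfy $fg=0$, then $\|f+g\|=\|\,|f-g|\,\|=\|f-g\|$, so $\ip fg=0$. Splitting into positive and negative parts gives (L). Conversely, Lemma~\ref{lem:lattice}(b) gives $\ip{f^+}{f^-}=0$, and hence (ii).

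\emph{(i) implies (ii).} Let $f\in\cH$ and $O=\{f>0\}$. Put
\[
A=\cH(\overline O)\ominus\cH(\partial O),\qquad B=\cH(X\setminus O)\ominus\cH(\partial O).
\]
By \eqref{eq:orth}, we have the orthogonal decomposition $\cH=A\oplus\cH(\partial O)\oplus B$. Since $f$ is continuous, it vanishes on $\partial O$, so $f=f_A+f_B$ with $f_A\in A$ and $f_B\in B$. The function $f_A$ is orthogonal to $\cH(X\setminus O)$ and thus vanishes outside $O$. Likewise, $f_B$ vanishes on $\overline O$. Therefore $f_A=f^+$ and $f_B=-f^-$, and $|f|=f_A-f_B$ has the same norm as $f$.

\emph{(ii) implies (i).} Let $O$ be open and $f\in\cH(\overline O)\ominus\cH(\partial O)$. By Lemma~\ref{lem:lattice}(c), $g=f-f1_O$ belongs to $\cH$. It vanishes on $\overline O$, so $0=\ip fg=\|g\|^2$ by Lemma~\ref{lem:lattice}(b). Hence $f\perp\cH(X\setminus O)$. By Lemma~\ref{lem:lattice}(d), this proves \eqref{eq:orth}.

\emph{(ii) implies (iii).} The field is a GMRF by (i). By (H1) and (ii), $|a|^\top Q_\cP|a|\le a^\top Q_\cP a$ for all $a$. Taking $a=1_{\{x\}}-1_{\{y\}}$ gives $(Q_\cP)_{xy}\le0$.

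\emph{(iii) implies (ii).} The MTP$_2$ property gives $|a|^\top Q_\cP|a|\le a^\top Q_\cP a$, so the first half of (L) follows from (H1). Let $f$ and $g$ have disjoint supports, and choose an open set $O\supset\supp f$ with $\overline O\cap\supp g=\emptyset$. Then $f\perp\cH_+(X\setminus O)$ and $g\perp\cH_+(\overline O)$. The Markov property gives $\cH_+(X\setminus O)^\perp=\cH_+(\overline O)\ominus\cH_+(\partial O)$, so $f\perp g$.

\emph{(iv) implies (ii).} Condition (L) holds for $\cD$ by (D1) and locality, and it is preserved under multiplication by $h$.

\emph{(ii) implies (iv).} We rescale by a potential, as is done for Green functions in \cite{EK}. Applying (iii) to two-point sets shows that $r\ge0$. Let $\nu$ be a finite measure with full support, and let $h\in\cH$ represent the functional $f\mapsto\int f\,d\nu$. Then $h(x)=\int r_x\,d\nu>0$. Put
\[
m=h\nu,\qquad\cD=\{f:hf\in\cH\},\qquad\mathcal{A}(f,g)=\ip{hf}{hg}.
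\]
The space $\cD$ is a dense sublattice of $C(X)$. It contains $1$, and $\mathcal{A}(1,g)=\int g\,dm$.

For $f\in\cD$, write $f=(f\wedge1)+g$ with $g=(f-1)^+$. Since $((f\wedge1)-1)g=0$, Lemma~\ref{lem:lattice}(b) gives $\mathcal{A}(f\wedge1,g)=\mathcal{A}(1,g)\ge0$. So the map $f\mapsto f\wedge1$ does not increase $\mathcal{A}(f,f)$, and neither does $f\mapsto f^+$. The norm defined by $\mathcal{A}$ is complete and dominates a multiple of the supremum norm. Thus $\mathcal{A}$ is a local Dirichlet form on $L_2(m)$.

By (D2), $\mathcal{A}(f,g)=\cE(f,g)+\int fg\,dk$ with $\cE$ strongly local. Taking $f=1$ shows that $k=m$. Hence $\|f\|_\cD=\|hf\|$, which proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:faith}]
Put $U=X\setminus S$. The function $r^S_x$ is the unique minimizer of $\|f\|^2-2f(x)$ over $\cH_0(U)$. By (ii), $|r_x^S|$ is also a minimizer, so $r^S\ge0$. By Lemma~\ref{lem:lattice}(a), $r^S(x,x)>0$ for $x\in U$. For $x,y,z\in U$ we have
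\[
0\le r^{S\cup\{y\}}(x,z)=r^S(x,z)-\frac{r^S(x,y)\,r^S(y,z)}{r^S(y,y)}.
\]
So $r^S(x,y)>0$ defines an equivalence relation on $U$, whose classes $V=\{r_x^S>0\}$ are open. It remains to show that they are connected.

Suppose that $V$ is the disjoint union of open sets $V_1\ni x$ and $V_2$. Then $r_x^S$ vanishes on $\partial V_2$, so $g=r^S_x1_{V_2}\in\cH_0(U)$. By Lemma~\ref{lem:lattice}(b), $\|g\|^2=\ip{r^S_x}{g}=g(x)=0$. Hence $V_2$ is empty.
\end{proof}

In the rest of this section, $u$ is a GMRF of order 1. For open $U$, let $\mathcal{C}(U)$ be the closed convex cone of nonnegative elements of $\cH_0(U)$. We call $f\in\cH$ subharmonic in $U$ if $\ip fg\le0$ for all $g\in\mathcal{C}(U)$, and harmonic in $U$ if equality always holds. For example, $r_y$ is harmonic in $X\setminus\{y\}$. The next lemma gives versions of classical principles of potential theory.

\begin{lemma}\label{lem:pot}
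Let $U\subset X$ be open.
\begin{enumerate}[(a)]
\item If $f$ is harmonic in $U$ and $f\le0$ on $\partial U$, then $f\le0$ in $U$.
\item If $f$ and $g>0$ are harmonic in $U$ and $f/g$ has a local extremum at $x\in U$, then $f/g$ is constant near $x$.
\item If $f_1$ and $f_2$ are subharmonic in $U$, then so is $f_1\vee f_2$.
\item For compact $K\subset U$, there is a constant $C$ such that every $f$ which is subharmonic in $U$, with $|f|\le1$ in $U$, agrees on $K$ with an element of $\cH$ of norm at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:lattice}, $g=f^+1_U\in\mathcal{C}(U)$ and $\|g\|^2=\ip fg=0$.

(b) Let $c=f(x)/g(x)$. After shrinking $U$, one of the functions $\phi=\pm(f-cg)$ is nonnegative in $U$, with $\phi(x)=0$. Let $S=X\setminus U$ and $y\in U\setminus\{x\}$. Apply (a) in $U\setminus\{y\}$ to $\phi(y)r^S_y/r^S(y,y)-\phi$. Evaluating at $x$ gives $\phi(y)r^S(x,y)\le0$. For $y$ near $x$ we have $r^S(x,y)>0$, so $\phi(y)=0$.

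(c) Let $w$ be the metric projection of $f=f_1\vee f_2$ onto $\mathcal{C}(U)$. Then $v=f-w$ is subharmonic in $U$ and $\ip vw=0$. For $i=1,2$, the function $g=(f_i-v)^+$ satisfies $0\le g\le w$. Thus $g$ and $w-g$ both lie in $\mathcal{C}(U)$, which forces $\ip vg=0$. It follows that $\|g\|^2=\ip{f_i-v}{g}\le0$. Therefore $v\ge f_1\vee f_2$, so $w=0$ and $f=v$.

(d) Let $h_0\ge1$ be a positive multiple of some $r_y$, and put $F=h_0-f$. Then $0\le F\le h_0+1$ in $U$, and $-F$ is subharmonic in $U$. Fix $\chi\in\mathcal{C}(U)$ with $\chi\ge h_0+1$ on $K$, and put $g=(F\wedge\chi)^+$. Then $\chi-g\in\mathcal{C}(U)$ and $(F-g)(\chi-g)=0$. By Lemma~\ref{lem:lattice}(b),
\[
\ip{g}{\chi-g}=\ip{F}{\chi-g}\ge0,
\]
so $\|g\|\le\|\chi\|$. Since $f=h_0-g$ on $K$, we may take $C=\|h_0\|+\|\chi\|$.
\end{proof}

The last lemma uses an intrinsic metric of the Dirichlet form. That such metrics are geodesic is known \cite{HKT,Stollmann}. We include the short argument and add a covering estimate.

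\begin{lemma}\label{lem:metric}
Let $g_0,g_1,g_2\in\cH$ with $g_0>0$. There is a geodesic metric $\hat d$, inducing the topology of $X$, for which $N(\varepsilon)=o(\varepsilon^{-2})$ and the functions $g_1/g_0$ and $g_2/g_0$ are Lipschitz. In particular, the image of $(g_1/g_0,g_2/g_0):X\to\mathbb{R}^2$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Take $h$, $m$ and $(\cE,\cD)$ from Theorem~\ref{thm:main}. By (D1), $f_i=(g_i/h)/(g_0/h)$ belongs to $\cD$ for $i=1,2$. Extend $f_1,f_2$ to a sequence in $\cD$ that separates points, scaled so that $\sum_i\cE(f_i,f_i)<\infty$. Put
\[
\mu=m+\sum_i\mu_{f_i},\qquad\cL=\{f\in\cD:\mu_f\le\mu\},\qquad\hat d(x,y)=\sup_{f\in\cL}\,(f(y)-f(x)).
\]
By (D3), $\cL$ is closed and convex, hence weakly closed. It is stable under changes of sign and addition of constants. Also by (D3), an element of $\cD$ which coincides at each point with one of finitely many elements of $\cL$ belongs to $\cL$. In particular, $\cL$ is stable under maxima and minima. Each $f_i$ is 1-Lipschitz for $\hat d$, so $\hat d$ separates points.

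Let $\theta(x,y)$ be the standard deviation of $u(x)/h(x)-u(y)/h(y)$. It is continuous, and $|f(x)-f(y)|\le\theta(x,y)\|f\|_\cD$ for $f\in\cD$. For $f\in\cL$, the function $|f-f(x)|\wedge1$ has squared norm at most $2\mu(X)$. Hence $\hat d\wedge1\le\sqrt{2\mu(X)}\,\theta$. Since $X$ is connected, $\hat d$ is finite. It is thus a continuous metric on a compact space, and so it induces the topology.

The function $\hat d(x,\cdot)$ is the pointwise supremum of countably many $f\in\cL$ with $f(x)=0$. Their finite maxima are bounded in $\cD$, so $\hat d(x,\cdot)\in\cL$. Therefore $\phi_{x,b}=(b-\hat d(x,\cdot))^+$ lies in $\cL$, and its energy measure is carried by the open ball $B(x,b)$. If $B(x,b)$ and $B(y,b)$ are disjoint, then $\phi_{x,b}-\phi_{y,b}\in\cL$, which gives $\hat d(x,y)\ge2b$. By compactness, any two points therefore have a midpoint, and $\hat d$ is geodesic.

For small $\varepsilon$ and any $x$, there is a point $y$ with $\hat d(x,y)=\varepsilon$. Then
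\[
\varepsilon^2=(\phi_{x,\varepsilon}(x)-\phi_{x,\varepsilon}(y))^2\le\theta(x,y)^2(1+\varepsilon^2)\,\mu(B(x,\varepsilon)).
\]
As $\theta$ is uniformly continuous, $\varepsilon^{-2}\inf_x\mu(B(x,\varepsilon))\to\infty$. A maximal family of disjoint balls of radius $\varepsilon$ thus has $o(\varepsilon^{-2})$ members, and the doubled balls cover $X$. Finally, a Lipschitz image of $X$ in the plane has area at most $C\varepsilon^2N(\varepsilon)$ for every $\varepsilon$, and this tends to zero.
\end{proof}

\section{Consequences and examples}\label{sec:cons}

\subsection{Spaces that carry a GMRF of order 1}

Whether $X$ carries a GMRF of order 1 depends only on its topology. The following conditions have the form of the Sudakov and Dudley conditions for Gaussian processes, with $N$ in place of $\log N$.

\begin{theorem}\label{thm:exist}
If $X$ carries a GMRF of order 1, then its topology is induced by a geodesic metric with $\varepsilon\sqrt{N(\varepsilon)}\to0$ as $\varepsilon\to0$. Conversely, if its topology is induced by a geodesic metric with $\int_0^1\sqrt{N(\varepsilon)}\,d\varepsilon<\infty$, then $X$ carries a GMRF of order 1.
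\end{theorem}

\begin{proof}
The first assertion is part of Lemma~\ref{lem:metric}. For the second we use chaining. We may assume that the diameter is at most 1. Let $V_n$ be the set of centers of a cover by $N_n=N(2^{-n})$ balls of radius $2^{-n}$, with $V_0=\{o\}$. Join each $v\in V_n$, $n\ge1$, to a nearest point of $V_{n-1}$ by a geodesic $\gamma_{n,v}:[0,1]\to X$ of constant speed at most $2^{1-n}$. With $w_n=2^n/\sqrt{N_n}$, the assumption gives
\begin{equation}\label{eq:weights}
\sum_n w_n^{-1}=\sum_n4^{-n}N_nw_n=\sum_n2^{-n}\sqrt{N_n}<\infty.
\end{equation}
Let $\cH$ consist of the functions $f\in C(X)$ for which all $f\circ\gamma_{n,v}$ are absolutely continuous and
\[
\|f\|^2=f(o)^2+\sum_{n\ge1}w_n\sum_{v\in V_n}\int_0^1\big((f\circ\gamma_{n,v})'\big)^2\,dt<\infty .
\]
From any point of the dense set $\bigcup_{n>k}V_n$, we can follow the chosen geodesics down to $V_k$. The Cauchy--Schwarz inequality then gives
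\begin{equation}\label{eq:chain}
\max_X|f|\le\max_{V_k}|f|+\|f\|\Big(\sum_{n>k}w_n^{-1}\Big)^{1/2}.
\end{equation}

For $k=0$, this bounds the supremum norm by a multiple of $\|f\|$. Since $\|\cdot\|$ is lower semicontinuous under uniform convergence, $\cH$ is a Hilbert space with a reproducing kernel $r$. Applying \eqref{eq:chain} to differences, with $k$ large, shows that the unit ball of $\cH$ is totally bounded in $C(X)$. It is therefore equicontinuous, and $r$ is continuous. By \eqref{eq:weights}, $\cH$ contains all Lipschitz functions, so $r$ is strictly positive definite. Finally, $\|\,|f|\,\|=\|f\|$, and Theorem~\ref{thm:main} applies.
\end{proof}

Thus every compact geodesic space of upper box dimension less than two carries such a field. Unlike the constructions of diffusions in \cite{BB,GK,Kigami}, this needs neither self-similarity nor finite length. On the other hand, the necessary condition forces the two-dimensional Hausdorff measure to vanish, so $X$ contains no topological disc \cite[Chapter~VII]{HW}. In particular, no compact manifold of dimension at least two carries a GMRF of order 1. For homogeneous fields, an obstruction of this kind is due to Wong \cite{Wong}. The next example shows that even a one-dimensional network may carry no such field.

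\begin{example}
Start from $[0,1]$. For each $n\ge1$ and each dyadic interval $I$ of length $2^{-n}$, add $2^n$ edges of length $2^{-n}$ joining the endpoints of $I$. The resulting space $X$ is compact and connected.

Consider any geodesic metric inducing its topology, scaled so that $0$ and $1$ are at distance 1. Fix $n$, put $\varepsilon=2^{-n-2}$, and let $\delta_I$ be the distance between the endpoints of $I$. Then $\sum_I\delta_I\ge1$. On each edge added over $I$, choose points at distances $\varepsilon,2\varepsilon,\dots,(\lfloor\delta_I/\varepsilon\rfloor-1)\varepsilon$ from one endpoint. They are at least $\varepsilon$ from both endpoints, and a geodesic can only leave the edge through an endpoint. We obtain an $\varepsilon$-separated set with at least
\[
2^n\sum_I(\delta_I/\varepsilon-2)\ge2\cdot4^n=\varepsilon^{-2}/8
\]
points. By Theorem~\ref{thm:exist}, there is no GMRF of order 1 on $X$.
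\end{example}

\subsection{Isotropic models on geodesic spaces}

A GRF is isotropic in a metric $d$ if $r(x,y)=\rho(d(x,y))$ for some function $\rho$. A real tree is a geodesic space in which any two points are joined by exactly one arc, and a cycle is a circle with its arc-length metric. From now on, geodesics have unit speed.

\begin{theorem}\label{thm:geo}
A compact geodesic space $(X,d)$ carries a GMRF of order 1 which is isotropic in $d$ if, and only if, it is a real tree or a cycle. On a real tree which is not a segment, the possible covariances are exactly $\rho(t)=\sigma^2e^{-\kappa t}$ with $\sigma,\kappa>0$.
\end{theorem}

For metric graphs, the first assertion is proved in \cite{BSWlink} by comparing four points on an edge with four points around a vertex. A general geodesic space has no edges, and we must first show that it is locally a tree. We do this by showing that isotropy yields a continuous notion of angle. If the space were not locally a tree, distance and angle would act as polar coordinates, and this will contradict Lemma~\ref{lem:metric}.

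Let $u$ be an isotropic GMRF of order 1, normalized so that $\rho(0)=1$. Let $D$ be the diameter of $X$ and fix a geodesic $\beta:[0,D]\to X$. The function $\rho(t)=r(\beta(0),\beta(t))$ is continuous. By Corollary~\ref{cor:faith} and strict positive definiteness, $0<\rho(t)<1$ for $t>0$. Let $T>0$ be the smallest point at which $\rho$ attains its minimum over $[0,D]$. Write $d_y=d(\cdot,y)$ and $W_y=\{0<d_y<T\}$.

\begin{lemma}\label{lem:radial}
With this notation, the following statements hold for every $y\in X$.
\begin{enumerate}[(a)]
\item If $K\subset X\setminus\{y\}$ is compact, the functions $(r_z-r_y)/d(y,z)$, for $z\ne y$ sufficiently close to $y$, agree on $K$ with elements of a fixed bounded subset of $\cH$.
\item On $(0,T)$, the function $\rho$ is continuously differentiable and $\rho'<0$.
\item On each compact $K\subset W_y$, the function $\rho'\circ d_y$ agrees with an element of $\cH$.
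\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\rho$ is strictly decreasing on $[0,T]$. Otherwise $\rho(s)\le\rho(s')$ for some $s<s'\le T$. By the choice of $T$ we have $s'<T$, and the maximum of $\rho$ over $[s,T]$ is attained at an interior point $t$. Then $r_{\beta(t)}/r_{\beta(T)}$ has a local maximum at $\beta(0)$. It is strictly smaller at $\beta(\varepsilon)$ for small $\varepsilon>0$, since $\rho(T-\varepsilon)>\rho(T)$. This contradicts Lemma~\ref{lem:pot}(b).

For $0<\delta<t<T$, put $\omega_t(\delta)=\max\{|\rho(s)-\rho(t)|:s\in[0,D],\ |s-t|\le\delta\}$. If $d(y,z)\le\delta$, the two functions $\pm(r_z-r_y)-\omega_t(\delta)r_y/\rho(t)$ are harmonic in $\{d_y>t\}$ and nonpositive on $\{d_y=t\}$. By Lemma~\ref{lem:pot}(a),
\begin{equation}\label{eq:lip}
|r_z-r_y|\le\omega_t(\delta)/\rho(t)\qquad\text{on }\{d_y\ge t\}.
\end{equation}

(a) Being monotone on $[0,T]$, the function $\rho$ is differentiable at some $t\in(0,T)$ with $t<\min_Kd_y$. For this $t$ we have $\omega_t(\delta)=O(\delta)$. The claim follows from \eqref{eq:lip} and Lemma~\ref{lem:pot}(d), with $U=\{d_y>t\}$.

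(b) Apply (a) with $y=\beta(0)$ and $z=\beta(\delta)$. By (H2), the functions $s\mapsto(\rho(s-\delta)-\rho(s))/\delta$ are bounded and equicontinuous on compact subsets of $(0,D]$ as $\delta\downarrow0$. They converge to $-\rho'$ as distributions, so $\rho$ is continuously differentiable on $(0,D)$. If $\rho'(t)=0$ for some $t\in(0,T)$, then $\omega_t(\delta)=o(\delta)$. In that case \eqref{eq:lip} gives $\rho'=0$ on $[t,T)$, contrary to strict monotonicity.

(c) Take $t$ as in (a). For small $\delta$, let $(z_i)$ be dense in the closed ball of radius $\delta$ around $y$. Since $X$ is geodesic and $\rho$ decreases on $[0,T]$,
\[
\lim_{n\to\infty}\max_{i\le n}\frac{r_{z_i}-r_y}{\delta}=\frac{\rho(d_y-\delta)-\rho(d_y)}{\delta}\qquad\text{on }K.
\]
The finite maxima are subharmonic in $\{d_y>t\}$ by Lemma~\ref{lem:pot}(c). By \eqref{eq:lip}, they are bounded there uniformly in $n$ and $\delta$. Apply Lemma~\ref{lem:pot}(d) and (H2), letting first $n\to\infty$ and then $\delta\to0$.
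\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
We begin with existence, which is known for cycles and for trees with finitely many edges \cite{BSWmarkov,MR}. On a cycle, the squared norm $\int(f'^2+f^2)$ satisfies Theorem~\ref{thm:main}(ii) and is invariant under isometries, so its kernel is isotropic. On a tree with finitely many edges, oriented away from a root $o$, the kernel $e^{-\kappa d}$ is the covariance of an Ornstein--Uhlenbeck process run along the branches. Its squared Cameron--Martin norm is
\[
f(o)^2+\frac1{2\kappa}\int(f'+\kappa f)^2,
\]
which is unchanged when $f$ is replaced by $|f|$. Every finite subset of a real tree lies in such a subtree. So $e^{-\kappa d}$ is strictly positive definite on every compact real tree, and by (H1) it satisfies Theorem~\ref{thm:main}(ii).

For the converse, let $u$ be as above and put $\psi=\rho'/\rho$, which is continuous and negative on $(0,T)$.

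\emph{Case 1: $\psi$ is constant on some interval $(0,\varepsilon)$.} Then $\rho(t)=e^{-\kappa t}$ for small $t$. Let $y$ be an interior point of a geodesic, and let $x,z$ be nearby points of the geodesic on opposite sides of $y$. Then
\[
r^{\{y\}}(x,z)=r(x,z)-r(x,y)r(y,z)=0.
\]
By Corollary~\ref{cor:faith}, $y$ separates $x$ from $z$, and hence separates the endpoints of the geodesic. Thus every arc contains, and so equals, every geodesic joining its endpoints. This means that $X$ is a real tree. Corollary~\ref{cor:faith} now gives $\rho(s+t)=\rho(s)\rho(t)$ whenever $s+t\le D$, so $\rho$ is exponential on $[0,D]$.

\emph{Case 2: $\psi$ is nonconstant on every interval $(0,\varepsilon)$.} We show in three steps that $X$ is a segment or a cycle.

\emph{Step 1: angles.} Let $\gamma:[0,\ell]\to X$ be a geodesic. For each $x$, the function $d(x,\gamma(\cdot))$ is Lipschitz. Hence, for almost every $s\in(0,\ell)$, it is differentiable at $s$ for all $x$ in a fixed countable dense set. Fix such an $s$ and put $y=\gamma(s)$.

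As $\delta\to0$ from either side, the quotients $(r_{\gamma(s+\delta)}-r_y)/\delta$ converge to a common limit on a dense subset of the open set $W_y$. By Lemma~\ref{lem:radial}(a) and (H2), they converge on all of $W_y$. Their limit $g$ agrees with an element of $\cH$ on each compact subset of $W_y$. By Lemma~\ref{lem:radial}(b), the two-sided derivative
\[
a(x)=\frac{d}{d\tau}\,d(x,\gamma(\tau))\Big|_{\tau=s}=\frac{g(x)}{\rho'(d_y(x))}
\]
exists for every $x\in W_y$ and is continuous in $x$.

Let $x'\ne y$ lie on a geodesic from $x\in W_y$ to $y$. The function $\tau\mapsto d(x,\gamma(\tau))-d(x',\gamma(\tau))$ is at most $d(x,x')$, with equality at $\tau=s$. Its derivative at $s$ thus vanishes, which means that $a(x')=a(x)$.

\emph{Step 2: small balls are trees.} Let $E$ be a path of diameter less than $T/2$, and let $\gamma:[0,\ell]\to X$ be a geodesic joining its endpoints. We claim that $E$ contains $\gamma$. If not, since $E$ is closed, we can choose $s$ as in Step 1 with $y=\gamma(s)\notin E$. Then $E\subset W_y$. Since $a(\gamma(0))=1$ and $a(\gamma(\ell))=-1$, the function $a$ takes every value in $[-1,1]$ on $E$.

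Let $t_1=\min_Ed_y$, and choose $t_0\in(0,t_1)$ such that $\psi$ is nonconstant on $[t_0,t_1]$. Put $K=\{t_0\le d_y\le t_1\}$. Given $t\in[t_0,t_1]$ and $c\in[-1,1]$, start from a point of $E$ where $a=c$ and move along a geodesic towards $y$. By Step 1, we reach a point $x\in K$ with $d_y(x)=t$ and $a(x)=c$. At this point,
\[
\Big(\frac{\rho'\circ d_y}{r_y},\frac{g}{r_y}\Big)(x)=\big(\psi(t),\,c\,\psi(t)\big).
\]
These pairs fill a set of positive area. However, $\rho'\circ d_y$ and $g$ agree on $K$ with elements of $\cH$, by Lemma~\ref{lem:radial}(c) and Step 1. This contradicts Lemma~\ref{lem:metric} and proves the claim.

A closed ball of radius $T/5$ is path connected and has diameter less than $T/2$. By the claim, it contains the geodesics between its points, and these are its only arcs. Every such ball is therefore a real tree.

\emph{Step 3: there are no branch points.} Suppose that three geodesics $\gamma_1,\gamma_2,\gamma_3$ of length $\varepsilon\le T/5$ start at a point $v$ and are otherwise disjoint. For $0<s<\varepsilon$, the positive function $F_s=\sum_ir_{\gamma_i(s)}$ is harmonic near $v$. Let $x$ satisfy $\xi=d(x,v)<s$. The geodesic from $v$ to $x$ overlaps at most one of the $\gamma_i$, along a length $\eta\in[0,\xi]$. By Step 2,
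\[
F_s(x)=2\rho(s+\xi)+\rho(s+\xi-2\eta).
\]
Choose $s,s'\in(0,\varepsilon)$ with $\psi(s)>\psi(s')$. As $x\to v$,
\[
\log\frac{F_s(x)}{F_{s'}(x)}-\log\frac{F_s(v)}{F_{s'}(v)}=\big(\psi(s)-\psi(s')\big)\Big(\xi-\frac{2\eta}3\Big)+o(\xi).
\]
Since $\xi-2\eta/3\ge\xi/3$, the ratio $F_s/F_{s'}$ has a strict local minimum at $v$. This contradicts Lemma~\ref{lem:pot}(b).

The closed balls of radius $T/5$ are thus compact real trees without branch points, that is, segments. So $X$ is a compact connected one-dimensional manifold, possibly with boundary. Being geodesic, it is a segment or a cycle.
\end{proof}

\subsection{Isotropic models in the resistance metric}

Let $\Gamma$ be a compact connected metric graph, and let $H^1(\Gamma)$ be the space of continuous functions with a square-integrable weak derivative on each edge. The resistance metric is the effective resistance
\[
d_R(x,y)=\sup\Big\{(f(x)-f(y))^2:f\in H^1(\Gamma),\ \int_\Gamma f'^2\le1\Big\}.
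\]
It was used to construct isotropic fields on graphs with Euclidean edges in \cite{AMR}, and on general metric graphs in \cite{BS}. The Markov property of order 1 was excluded for certain 1-sums of graphs in \cite{BSWmarkov}, and under the homogeneity condition in \cite{BSWlink}. The next result covers all graphs and proves the conjecture in \cite[Section~6]{BSWlink}.

\begin{theorem}\label{thm:res}
A compact connected metric graph carries a GMRF of order 1 which is isotropic in $d_R$ if, and only if, it is a tree or a cycle.
\end{theorem}

\begin{proof}
On a tree, $d_R$ equals the geodesic metric $d$. On a cycle of length $l$, we have $d_R=d-d^2/l$, which is a strictly increasing function of $d\in[0,l/2]$. Existence therefore follows from Theorem~\ref{thm:geo}.

Now let $\Gamma$ be neither a tree nor a cycle, and suppose that $r=\rho(d_R)$ is the covariance of a GMRF of order 1. Subdivide the edges so that there are no loops. Some vertex $v$ on a cycle has degree $n\ge3$. Let $e_1,\dots,e_n$ be the edges at $v$, where $e_1$ lies on a cycle. Orient all edges of $\Gamma$, with the $e_j$ parameterized away from $v$.

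\emph{Step 1: the metric near $v$.} Let $Z$ be the orthogonal complement of $\{f':f\in H^1(\Gamma)\}$ in $L_2(\Gamma)$. It consists of the flows which are constant on each edge and have zero net outflow at each vertex. If $\pi$ is the signed indicator of a simple path from $y$ to $x$, then $f(x)-f(y)=(f',\pi)_{L_2}$. Hence
\[
d_R(x,y)=\|\pi\|_{L_2}^2-\|\Pi\pi\|^2_{L_2},
\]
where $\Pi$ is the projection onto $Z$.

Let $z_j\in Z$ represent evaluation of a flow on $e_j$. Then $\sum_jz_j=0$, and $c=\|z_1\|^2_{L_2}>0$ because $e_1$ lies on a cycle. Two points of $e_1$ whose coordinates differ by $t$ satisfy $d_R=t-ct^2$. For $j\ne1$,
\begin{equation}\label{eq:res}
d_R\big((\xi,e_1),(\eta,e_j)\big)=\xi+\eta-\|\xi z_1-\eta z_j\|^2_{L_2}.
\end{equation}
The $n-1\ge2$ numbers $b_j=(z_1,z_j)_{L_2}$, $j\ne1$, sum to $-c$. We can therefore fix $j\neq1$ with $b_j\ne-c$.

\emph{Step 2: harmonic functions on $e_1$.} We derive a differential equation which is familiar from stationary reciprocal processes \cite{Jamison}. Identify $e_1$ with $[0,\ell]$. On this edge $r(\xi,s)=k(|\xi-s|)$, where $k(t)=\rho(t-ct^2)$ is continuous and positive. For a compact interval $I\subset(0,\ell)$, let $V_I$ be the space of restrictions to $I$ of functions harmonic in its interior. By Lemma~\ref{lem:pot}(a), an element of $V_I$ is determined by its two endpoint values. In particular, $V_I$ is finite-dimensional, and its subspaces are closed under pointwise limits.

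The space $V_I$ contains $k(|\cdot-s|)$ for every $s\in[0,\ell]$ outside the interior of $I$. Averaging over $s$ against smooth densities that concentrate at $0$ gives smooth elements of $V_I$ converging to $k$. Hence $k$ is smooth on $(0,\ell)$.

Next let $I=[\ell/2-\tau,\ell/2+\tau]$. For $\tau<s<\ell/2$, the function which takes the value $k(s+t)+k(s-t)$ at $\ell/2+t$ lies in $V_I$ and has equal endpoint values. Any two of these functions are thus proportional. Comparing their values and second derivatives at $t=0$, and letting $\tau\to0$, gives a constant $\lambda$ such that $k''=\lambda k$ on $(0,\ell/2)$.

Finally, fix $I=[\xi_0,\xi_1]$ with $0<\xi_0<\xi_1<\min\{\ell/2,1/(2c)\}$. The functions $k(\xi-\xi_0)$ and $k(\xi_1-\xi)$ span $V_I$, since their endpoint values form a nonsingular covariance matrix. So every element of $V_I$ solves
\begin{equation}\label{eq:ode}
f''=\lambda f\qquad\text{on }(\xi_0,\xi_1).
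\end{equation}

\emph{Step 3: the contradiction.} The map $\xi\mapsto\xi-c\xi^2$ is a diffeomorphism near $I$, so $\rho$ is smooth near the image of $I$. Put $p(\xi)=\rho'(\xi-c\xi^2)$. Then $k'=(1-2c\xi)p$ solves \eqref{eq:ode}. For small $\eta\ge0$, the function $\xi\mapsto r((\xi,e_1),(\eta,e_j))$ belongs to $V_I$, and hence so does its derivative in $\eta$ at $0$. By \eqref{eq:res}, this derivative is $(1+2b_j\xi)p$.

Since $b_j\ne-c$, both $p$ and $\xi p$ solve \eqref{eq:ode}. As $(\xi p)''=\xi p''+2p'$, the function $p$ is constant on $I$. If $p\ne0$, then $\lambda=0$ while $k''=-2cp\ne0$, which is impossible. If $p=0$, then $k'$ vanishes on $I$, and hence on $(0,\ell/2)$ by the differential equation. Then $k(t)=k(0)$ for small $t$, which contradicts strict positive definiteness.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows that the total positivity found in \cite{BSWlink} does not come from the graph. A continuous function must vanish in order to change sign, and the Markov property of order 1 allows it to be cut where it vanishes. For modeling, this means that choosing a GMRF of order 1 amounts to choosing a diffusion and a positive scaling function. The argument needs the Markov property for all open sets, since the sets $\{f>0\}$ may be irregular. It does not apply to fields which are only assumed to be Markov for a restricted class, such as finite unions of rectangles.

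Theorem~\ref{thm:exist} identifies the critical exponent, but it is not a complete characterization. For example, it does not decide existence from a bound of the form $N(\varepsilon)\le C\varepsilon^{-2}|\log\varepsilon|^{-a}$ with $0<a\le2$. We do not know whether a condition of majorizing measure type closes this gap.

Our methods rely on the lattice structure of the Cameron--Martin space, so the question in \cite{BSWlink} about faithfulness for fields of higher order requires a different approach. It would also be interesting to treat generalized fields of order 1. Spheres and projective spaces carry isotropic free fields in that sense, and one may ask whether they and the real trees are the only compact geodesic spaces that do.

\end{document}
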